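# On reducing positive reversible Markov chains with bounded density to one renewal state per slow eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract:** The secondary chain of a Markov chain records its renewals in a family of special sets. We ask how many sets are needed and what this chain determines. Let $P$ be reversible with nonnegative spectrum, and let $P^{n_0}(x,\cdot)\le e^L\pi$ for all $x$. For a finite chain the latter condition holds with $n_0=0$ and $L\approx\log(1/\min\pi)$. Suppose that $k$ eigenvalues exceed $1-\alpha$, where $\alpha\le 1/(n_0+1)$. We construct at most $k$ multi-step renewal measures such that a renewal occurs in mean time $H=O(L^3/\alpha)$ from every point. The secondary chain, slowed down by the mean excursion lengths, is a reversible chain with at most $k$ states. It reproduces the law of the initial chain in total variation, from every starting point and at all times $t\gg L^5/\alpha$. It also reproduces the distance to stationarity up to a time shift of order $\sqrt{Ht}$. No gap in the spectrum and no separation of modes is assumed, and the constants do not depend on $k$. The number of states is optimal up to a factor $O(L^5)$ in $\alpha$.

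**Keywords:** convergence diagnosis, Markov Chain Monte Carlo, secondary chain, renewal set, mixing time, metastability, model reduction.

## 1. Introduction

A user of an MCMC algorithm has to choose two numbers. The first, $n_{\rm stat}$, is the number of steps after which the law of the chain is close to the target $\pi$. The second, $n_{\rm Var}$, is the run length at which an ergodic average is accurate. Both can be computed for a known chain with few states, so it is natural to look for such a chain inside the sampler.

Guihenneuc-Jouyaux and Robert (1998) and Romaniuk (2007) obtain one by observing the sampler only at its renewals in a few atoms or renewal sets. Romaniuk calls it the *secondary chain*. However, his general bound for $n_{\rm stat}$ uses a single atom and requires the convergence rate at that atom as an input. He closes by asking how the number of special sets, their allocation and the modes of the target affect the diagnosis.

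We answer this question for reversible chains with nonnegative spectrum whose $n_0$-step density with respect to $\pi$ is at most $e^L$. This class contains all finite lazy reversible chains and all finite random-scan Gibbs samplers. At a time scale $1/\alpha\ge n_0+1$, the appropriate count of modes is the number $k(\alpha)$ of eigenvalues above $1-\alpha$. Theorem 1 shows that $k(\alpha)$ multi-step renewal measures suffice. Their secondary chain, together with one mean excursion length per state, determines the law, the convergence curve and the ergodic averages of the sampler. The errors vanish when $\alpha t/L^5\to\infty$, however slow the mixing is.

The belief that slow eigenvalues correspond to the states of a reduced chain is old. Davies (1982) and Gaveau and Schulman (1998) treat a group of eigenvalues well separated from the rest of the spectrum. Bovier et al. (2002) and Beltrán and Landim (2010) start from metastable sets with separated time scales. Sarich et al. (2010) and Fornace and Lindsey (2025) bound the errors of reduced models in Hilbert space norms, in terms of the quality of the chosen sets or points. Avena et al. (2021) obtain approximate intertwinings from random spanning forests.

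Other results have different conclusions. Decomposition methods give upper bounds for the mixing time (see, e.g., Pillai and Smith, 2017; Qin, 2026). Lee et al. (2014) obtain sets with small boundary from $k$ slow eigenvalues. Koehler et al. (2024) show that about $k\log k$ samples from $\pi$ form a good initial law. Kendall and Montana (2002) construct a latent chain with countably many states.

To our knowledge, no earlier result gives a Markov model with at most $k(\alpha)$ states that is accurate in total variation from every start, without a separation hypothesis and uniformly in $k(\alpha)$. Uniformity matters because the number of modes may be exponential in the dimension. Our theorem concerns existence, and we make no claim about the cost of finding the model.

The paper is arranged as follows. Section 2 contains the definitions and a lemma on analytic functions. Sections 3.1 and 3.2 introduce the reduced chain and state the main theorem. Sections 3.3 and 3.4 treat $n_{\rm stat}$ and $n_{\rm Var}$ for any given renewal scheme. Section 3.5 constructs the special sets and shows that their number is nearly optimal. Examples are in Section 4 and final remarks in Section 5.

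## 2. Basic definitions and theorems

Let $(X_t)_{t\ge0}$ be a Markov chain on a standard Borel space $\mathcal X$, with kernel $P$ and stationary law $\pi$. We write $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$. Relative entropy is denoted by $\mathrm{KL}$, and Pinsker's inequality reads $2\|\mu-\mu'\|^2\le\mathrm{KL}(\mu|\mu')$. The letter $C$ denotes absolute constants which may change from line to line.

Throughout, $P$ is *positive reversible*: it is self-adjoint on $L^2(\pi)$ and its spectrum lies in $[0,1]$. The square and the lazy version of any reversible kernel have this property. Where stated, we also assume that for some integers $n_0\ge0$ and $L\ge1$,

$$P^{n_0}(x,\cdot)\le e^L\pi\quad\text{for all }x. \tag{1}$$

Then $P$ is compact, and $k(\alpha)$ denotes the number of its eigenvalues greater than $1-\alpha$, counted with multiplicity.

**DEFINITION 1.** A *renewal scheme* consists of an integer $\ell\ge0$, a finite or countable family of measurable functions $s_i:\mathcal X\to[0,1]$ with $w_i=\pi(s_i)>0$, and the law of a *pause*. With $\nu_i(dy)=s_i(y)\pi(dy)/w_i$, we require

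$$D(x,\cdot):=P^\ell(x,\cdot)-\sum_i s_i(x)\nu_i\ \ge 0\quad\text{for all }x. \tag{2}$$

The pause is a random positive integer that never exceeds twice its mean. The indices $i$ are called *labels*.

Each set $\{s_i\ge\epsilon\}$ is a renewal set for $P^\ell$ with renewal measure $\nu_i$.

We cut time into consecutive *rounds*. A round is a pause, drawn independently of everything else, followed by an *attempt* of $\ell$ steps. An attempt leading from $x$ to $y$ receives label $i$ with probability

$$\frac{d(s_i(x)\nu_i)}{dP^\ell(x,\cdot)}(y),$$

and otherwise receives no label. This is the splitting of Athreya and Ney (1978) and Nummelin (1978), in the form of Mykland et al. (1995). It does not alter the chain.

The end of a labelled attempt is a *renewal*. Splitting gives the following property.

**(R)** Given the history up to the beginning of an attempt, and given that the attempt receives label $i$, the process after the renewal is a fresh copy of the whole construction started from $\nu_i$.

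For example, take states $a_i$ with positive stationary mass, $\ell=0$, $s_i=1_{\{a_i\}}$ and pauses equal to one. The renewals are then all the visits to these atoms after time zero, as in Romaniuk (2007).

We also need the inequalities of Markov and Bernstein (see Borwein and Erdélyi, 1995). If a real polynomial $p$ has degree at most $M$ and $|p|\le1$ on $[t-\rho,t+\rho]$, then on this interval

$$|p'(s)|\le \frac{M^2}{\rho},\qquad |p'(s)|\le\frac{M}{\sqrt{\rho^2-(s-t)^2}}. \tag{3}$$

**LEMMA 1.** *Let $t$ and $M$ be positive integers with $t\ge8M^2$, and let $\delta>0$. Let $G$ be analytic near the disc $|z-t|\le t/2$ and real on the real axis. Suppose that $|G|\le2^M\delta$ on the disc and $|G|\le\delta$ at the integers of $[3t/4,5t/4]$. Then $|G(t+1)-G(t)|\le CM\delta/t$.*

*Proof.* Let $p$ be the Taylor polynomial of $G$ at $t$ of degree $M$. Cauchy's estimates give $|G-p|\le\delta$ on $[3t/4,5t/4]$ and $|G(t+1)-p(t+1)|\le4\delta/t$.

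Let $p_*$ be the maximum of $|p|$ on this interval. At its integers we have $|p|\le2\delta$. Following Ehlich and Zeller (1964), we apply the first inequality in (3) and get $p_*\le2\delta+4M^2p_*/t$. Hence $p_*\le4\delta$. The second inequality gives $|p'|\le CM\delta/t$ on $[t,t+1]$. Since $p(t)=G(t)$, the claim follows. ■

## 3. Proposal of the convergence diagnosis method

### 3.1. Introducing the reduced secondary chain

Fix a renewal scheme. Let $\zeta_0<\zeta_1<\cdots$ be the renewal moments and $Y_0,Y_1,\ldots$ their labels. We call a finite number $H$ a *waiting bound* if

$$\sup_x\mathbb E_x\zeta_0\le H.$$

Suppose that such a bound exists, and define

$$h(x,i)=\Pr\nolimits_x(Y_0=i),\qquad Q(i,j)=\int\nu_i(dx)\,h(x,j),\qquad m_i=\mathbb E_{\nu_i}\zeta_0,$$

$$\Lambda(i,B)=\frac1{m_i}\,\mathbb E_{\nu_i}\sum_{t<\zeta_0}1_B(X_t).$$

By (R), the secondary chain $(Y_n)$ is Markov with matrix $Q$. We have $1\le m_i\le H$. The *reduced chain* $(Z_t)$ has the matrix

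$$R(i,j)=\frac{Q(i,j)}{m_i}+\Big(1-\frac1{m_i}\Big)1_{\{i=j\}}. \tag{4}$$

Thus each excursion is replaced by a geometric holding time with the same mean. The same device is used in Markovian milestoning (Vanden-Eijnden and Venturoli, 2009). The kernel $h$ leads from $\mathcal X$ to the labels, and $\Lambda$ leads back. Put $\bar\pi=\pi h$.

**LEMMA 2.** *The matrix $R$ is positive reversible with respect to $\bar\pi$. For every initial law $\mu$,*

$$\mathbb E_\mu\zeta_0^2\le6H\,\mathbb E_\mu\zeta_0. \tag{5}$$

*Proof.* Let $A$ be the average of $P^j$ over the pause length $j$, and let $b$ be the mean length of a round. Both $A$ and $D$ are self-adjoint contractions, and $A$ is positive semidefinite. Summing over the number of failed rounds gives

$$h(\cdot,j)=\sum_{n\ge0}(AD)^nAs_j.$$

Each operator $(AD)^nA$ is self-adjoint. Therefore $w_iQ(i,j)=\langle s_i,h(\cdot,j)\rangle$ is symmetric in $i,j$, and

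$$\bar\pi_i=\sum_{n\ge0}\langle s_i,(AD)^n1\rangle=\frac{w_im_i}{b}.$$

The last equality is Wald's identity, since $\sum_n\nu_i(AD)^n1$ is the mean number of rounds up to a renewal. It follows that $\bar\pi_iR(i,j)$ is symmetric.

The operator $U=A^{1/2}DA^{1/2}$ is a self-adjoint contraction, so every partial sum $I+U+\cdots+U^n$ is positive semidefinite. Since $(AD)^nA=A^{1/2}U^nA^{1/2}$, the matrix $Q$ is positive semidefinite in $\ell^2(w)$. For finitely supported $g$ we obtain

$$\langle g,(I-R)g\rangle_{\bar\pi}=b^{-1}\langle g,(I-Q)g\rangle_w\le b^{-1}\sum_iw_ig_i^2\le\langle g,g\rangle_{\bar\pi}.$$

Hence $R$ is positive.

Finally, $b\le H$, so a round lasts at most $2H$ steps. Completing the current round and restarting shows that $\mathbb E_\mu(\zeta_0-t\mid\zeta_0>t)\le3H$. Now (5) follows from $\zeta_0^2\le2\sum_{t<\zeta_0}(\zeta_0-t)$. ■

### 3.2. Diagnosis of the initial chain

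Put

$$d_P(t)=\sup_x\|P^t(x,\cdot)-\pi\|,\qquad d_R(t)=\sup_i\|R^t(i,\cdot)-\bar\pi\|.$$

**THEOREM 1.** *Let $P$ be positive reversible and satisfy (1), and let $0<\alpha\le1/(n_0+1)$. There is a renewal scheme with at most $k(\alpha)$ labels and with waiting bound $H=C_0L^3/\alpha$, where $C_0$ is an absolute constant. Its reduced chain has the following properties for all integers $t\ge H$ and $u\ge1$.*

*(a) The laws agree:*

$$\sup_x\big\|P^{n_0+t}(x,\cdot)-P^{n_0}hR^t\Lambda(x,\cdot)\big\|\le C\sqrt{H/t}\,\big(L+\log(t/H)\big).$$

*(b) The convergence curves agree:*

$$d_P(t+u)\le d_R(t)+\frac{C\sqrt{Ht}}u,\qquad d_R(t+u)\le d_P(t)+\frac{C\sqrt{Ht}}u. \tag{6}$$

*(c) The averages agree. For any initial law $\mu$ there is a coupling with $X_0\sim\mu$ and $Z_0\sim\mu h$ such that, for every measurable $f:\mathcal X\to[0,1]$,*

$$\Big\|\frac1t\sum_{j<t}f(X_j)-\frac1t\sum_{j<t}\Lambda f(Z_j)\Big\|_2\le C\sqrt{H/t}.$$

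The proof is completed in Section 3.5. Until then the scheme is arbitrary, $H$ is any waiting bound, and (1) is not assumed.

We first couple the two chains. Put $\tau_0=0$. Given the initial chain and its renewals, let the differences $\tau_{n+1}-\tau_n$ be independent geometric variables on $\{1,2,\ldots\}$ with means $m_{Y_n}$. Set $Z_t=Y_n$ for $\tau_n\le t<\tau_{n+1}$. This is a chain with matrix $R$.

We allow two kinds of start. In the first, $X_0\sim\mu$, so that $Z_0\sim\mu h$. In the second, $X_0\sim\nu_i$ and we declare $\zeta_0=0$ and $Y_0=i$. In both cases $\|\zeta_0\|_2\le\sqrt6H$.

Let $\mathcal F_n=\sigma(\zeta_j,Y_j,\tau_j:j\le n)$ and $N_t=\min\{n:\tau_n>t\}$.

**LEMMA 3.** *Let $0\le f\le1$. For every bounded $(\mathcal F_n)$-stopping time $N$ we have $\mathbb E\tau_N=\mathbb E(\zeta_N-\zeta_0)$ and*

$$\Big\|\sum_{\zeta_0\le j<\zeta_N}f(X_j)-\sum_{j<\tau_N}\Lambda f(Z_j)\Big\|_2^2\le24H\,\mathbb E\tau_N. \tag{7}$$

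*Moreover, for every integer $t\ge0$,*

$$\|\zeta_{N_t}-t\|_2+\Big\|\sum_{j<t}f(X_j)-\sum_{j<t}\Lambda f(Z_j)\Big\|_2\le C\sqrt{H(t+H)}. \tag{8}$$

*Proof.* Both expectations in the first claim equal $\mathbb E\sum_{n<N}m_{Y_n}$. Define

$$\Xi_n=1_{\{n<N\}}\Big(\sum_{\zeta_n\le j<\zeta_{n+1}}f(X_j)-(\tau_{n+1}-\tau_n)\Lambda f(Y_n)\Big).$$

By (R), for $n\ge2$ the variable $\Xi_n$ has mean zero given $\mathcal F_n$ and the trajectory up to $\zeta_n-\ell$. These data determine $\Xi_0,\ldots,\Xi_{n-2}$. Hence terms with non-adjacent indices are orthogonal, and

$$\mathbb E\Big(\sum_n\Xi_n\Big)^2\le3\sum_n\mathbb E\,\Xi_n^2.$$

A geometric variable with mean $m$ has second moment at most $2m^2$. Together with (5), this gives $\mathbb E(\Xi_n^2\mid\mathcal F_n)\le8Hm_{Y_n}1_{\{n<N\}}$, and (7) follows.

The stopping time $N_t$ is at most $t+1$. Given $Z_t$, the variable $\tau_{N_t}-t$ is geometric with mean at most $H$. Thus $\mathbb E\tau_{N_t}\le t+H$ and $\|\tau_{N_t}-t\|_2\le2H$. Taking $f=1$ in (7) now bounds the first term of (8). For general $f$, the differences of sums in (7) and (8) are within $\zeta_0+|\zeta_{N_t}-t|+(\tau_{N_t}-t)$ of each other. This bounds the second term. ■

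### 3.3. Finding the $n_{\rm stat}$ value

Lemma 3 says that the two clocks differ by about $\sqrt{Ht}$. The difference depends on the trajectory, so closeness to stationarity does not pass directly from one chain to the other. We control it by a maximal function, in the spirit of Basu et al. (2017).

**THEOREM 2.** *Let $P$ be positive reversible, and consider any renewal scheme with waiting bound $H$. For either kind of start, let $d(t)$ and $e(t)$ be the distances of the laws of $X_t$ and $Z_t$ from $\pi$ and $\bar\pi$, respectively. For integers $t\ge H$ and $u\ge1$,*

$$d(t+u)\le e(t)+\frac{C\sqrt{Ht}}u,\qquad e(t+u)\le d(t)+\frac{C\sqrt{Ht}}u. \tag{9}$$

*In particular, (6) holds.*

*Proof.* We begin with the first inequality. Fix $0\le f\le1$ and put $\varphi_i(j)=\nu_iP^jf$.

Let $\sigma=\zeta_{N_t-1}$. The event $\{N_t-1=n\}$ is determined by $\mathcal F_n$ and the holding time $\tau_{n+1}-\tau_n$. Hence, given $(\sigma,Z_t)$, the process after $\sigma$ is a fresh copy started from $\nu_{Z_t}$. By (5) and (8),

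$$\|\sigma-t\|_2\le C\sqrt{Ht}.$$

The variable $V=\mathbb E(f(X_{t+u})\mid\sigma,Z_t)$ lies in $[0,1]$. It equals $\varphi_{Z_t}(t+u-\sigma)$ when $\sigma\le t+u$.

Next, let $(\zeta^*,Y^*)$ be the first renewal moment and label of a stationary chain $X^*$. The variable $V^*=\mathbb E(f(X_u^*)\mid\zeta^*,Y^*)$ lies in $[0,1]$ and has mean $\pi(f)$. It equals $\varphi_{Y^*}(u-\zeta^*)$ when $\zeta^*\le u$. Since $Y^*\sim\bar\pi$, we can couple the pairs $(\sigma,Z_t)$ and $(\zeta^*,Y^*)$ so that $\Pr(Z_t\ne Y^*)=e(t)$.

Define

$$\gamma(i)=\sum_{j\ge u/2}\big|\nu_iP^j(I-P)^2f\big|.$$

If $\gamma(i)<\infty$, the first differences of the bounded sequence $\varphi_i$ converge, and their limit must be zero. Therefore

$$|\varphi_i(j+1)-\varphi_i(j)|\le\gamma(i)\quad\text{for }j\ge u/2. \tag{10}$$

Put $v=\lfloor u/4\rfloor$. On the event $\{\zeta^*\le v\}$,

$$\gamma(Y^*)\le\sum_{j\ge u/2}\big|\nu_{Y^*}P^{j-\zeta^*}(I-P)^2f\big|
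=\sum_{j\ge u/2}\Big|\mathbb E\big(P^{j-v}(I-P)^2f(X_v^*)\bigm|\zeta^*,Y^*\big)\Big|.$$

The spectral theorem gives $\|P^n(I-P)^2f\|_2\le4/(n+2)^2$. Conditional expectation is a contraction and $X_v^*\sim\pi$, so

$$\big\|\gamma(Y^*)1_{\{\zeta^*\le v\}}\big\|_2\le16/u. \tag{11}$$

Consider the event $E=\{Z_t=Y^*,\ |\sigma-t|\le u/4,\ \zeta^*\le u/4\}$. Markov's inequality gives $\Pr(E^c)\le e(t)+C\sqrt{Ht}/u$. On $E$, by (10),

$$|V-V^*|\le(|\sigma-t|+\zeta^*)\,\gamma(Y^*).$$

The Cauchy–Schwarz inequality and (11) yield $|\mathbb EV-\mathbb EV^*|\le e(t)+C\sqrt{Ht}/u$. This proves the first inequality in (9).

For the second, let $N=\min\{n:\zeta_n\ge t+\ell\}$. Then $Y_N$ is the first label given to an attempt beginning at or after $t$. The first such attempt begins at a moment $a\in[t,t+2H]$. This moment depends only on the pauses, so the law of $X_a$ is within $d(t)$ of $\pi$. Given $X_a=x$, the label is $i$ with probability $\sum_n(DA)^ns_i(x)$. The integral of this function under $\pi$ is $\bar\pi_i$, because $\pi A=\pi$. Thus the law of $Y_N$ is within $d(t)$ of $\bar\pi$.

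Restarting after that attempt and using (5) gives $\|\zeta_N-t\|_2\le CH$. By (7) with $f=1$, we get $\|\tau_N-t\|_2\le C\sqrt{Ht}$. Given $(\tau_N,Y_N)$, the process $(Z_{\tau_N+j})_{j\ge0}$ is an $R$-chain started at $Y_N$.

We now repeat the preceding argument with $R$ in place of $P$, point masses in place of $\nu_i$, and $(\tau_N,Y_N)$ in place of $(\sigma,Z_t)$. We take $\zeta^*=0$ and $Y^*\sim\bar\pi$. Lemma 2 justifies the spectral estimate, and the second inequality follows.

For (6), use the first inequality with $X_0=x$ and the second with the start at label $i$, and take suprema. ■

Let $n^P_{\rm stat}(\varepsilon)$ and $n^R_{\rm stat}(\varepsilon)$ be the first times at which $d_P$ and $d_R$ are at most $\varepsilon$. For $0<\delta<\varepsilon<1$, Theorem 2 gives

$$n^P_{\rm stat}(\varepsilon)\le n+C\delta^{-1}\sqrt{Hn},\qquad n=\max\{n^R_{\rm stat}(\varepsilon-\delta),\lceil H\rceil\}. \tag{12}$$

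The same holds with $P$ and $R$ exchanged. In particular, if one chain has cutoff at times $t\gg H$ along a sequence of examples, then the other has cutoff at the same times.

### 3.4. Finding the $n_{\rm Var}$ value and the law of the chain

Discard $n$ steps and average $f:\mathcal X\to[0,1]$ over the next $s\ge\max(n,H)$ steps. By (8), this average is within $C\sqrt{H/s}$, in $L^2$, of the corresponding average of $\Lambda f$ along $Z$. Their standard deviations differ by no more than this amount.

Suppose also that $s\ge CH/(\delta^2\varepsilon)$. Then variance at most $\varepsilon$ for either average implies variance at most $(1+\delta)^2\varepsilon$ for the other. So $n_{\rm Var}=n+s$ can be chosen from the reduced chain.

Reversibility also lets us pass from sums to single times.

**THEOREM 3.** *Let $P$ be positive reversible, and consider any renewal scheme with waiting bound $H$. If $\|d\mu/d\pi\|_2\le B$, then for all integers $t\ge H$,*

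$$\|\mu P^t-\mu hR^t\Lambda\|\le C\sqrt{H/t}\,\log(2Bt/H). \tag{13}$$

*Proof.* Fix $0\le f\le1$. For integers $s\ge2$ put

$$G(s)=\sum_{j<s}\big(\mu P^jf-\mu hR^j\Lambda f\big).$$

By (8), we have $|G(s)|\le\delta:=C_1\sqrt{Ht}$ for $s\le5t/4$, with an absolute constant $C_1\ge1$.

Jensen's inequality gives $\|d(\mu h)/d\bar\pi\|_2\le B$. The spectral theorem for $P$ and $R$ therefore provides a signed measure $\rho$ on $[0,1]$, of total mass $|\rho|([0,1])\le2B$, such that

$$G(s)=\int\frac{1-y^s}{1-y}\,\rho(dy).$$

The integrand is read as $s$ at $y=1$. This formula extends $G$ analytically to $\operatorname{Re}z>1$. Since $1-y^z=z\int_y^1v^{z-1}dv$, we have $|G(z)|\le2B|z|$ there.

Let $M=\lceil\log_2(3B\sqrt{t/H})\rceil$. If $t<8M^2$, then (13) is trivial for a suitable $C$, because $H\ge1$. Otherwise $|G|\le3Bt\le2^M\delta$ on the disc of Lemma 1. That lemma gives

$$|\mu P^tf-\mu hR^t\Lambda f|=|G(t+1)-G(t)|\le CM\sqrt{H/t}.$$

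Taking the supremum over $f$ proves (13). ■

With $\mu=\pi$ and $t\to\infty$, we also obtain $\bar\pi\Lambda=\pi$.

### 3.5. Finding the special sets

We group points according to the law of their distant future. An entropy argument shows that the chain is often at a point where this law will remain stable for a long time. Each group therefore gives a trap, and disjoint traps give distinct slow eigenvalues.

**LEMMA 4.** *Under the assumptions of Theorem 1 there is a renewal scheme with at most $k(\alpha)$ labels and with $\sup_x\mathbb E_x\zeta_0\le C_0L^3/\alpha$.*

*Proof.* Let $c$ be a sufficiently large even integer, not depending on the chain. Put

$$\eta=\frac1{500},\qquad T=n_0+\lceil8L/\alpha\rceil,\qquad r=cLT,\qquad J=256Lr.$$

Note that $8L\le T\le9L/\alpha$.

*Step 1: regularity in time.* Fix $x$ and $0\le f\le1$, and let $p$ be the density of $P^{n_0}(x,\cdot)$. The function $G(z)=\langle p,P^{z-n_0}f\rangle$ is analytic for $\operatorname{Re}z>n_0$ and is bounded there by $e^{L/2}\le2^L$. At integers $s>n_0$ it equals $P^sf(x)$.

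Lemma 1, with $M=L$ and $\delta=1$, gives $\|P^{s+1}(x,\cdot)-P^s(x,\cdot)\|\le CL/s$ for $s\ge r$. Hence, for large $c$,

$$\|P^{r+j}(x,\cdot)-P^r(x,\cdot)\|\le\eta\quad\text{for all }x\text{ and }0\le j\le T. \tag{14}$$

*Step 2: stable points are visited often.* We telescope entropies, as in Kaimanovich and Vershik (1983). For $s\ge n_0$, let $K_s(x)=\mathrm{KL}(P^s(x,\cdot)|\pi)$, which lies in $[0,L]$. Put

$$F_s(x)=\mathbb E_x\,\mathrm{KL}\big(P^s(X_T,\cdot)\bigm|P^{s+T}(x,\cdot)\big)=P^TK_s(x)-K_{s+T}(x).$$

By data processing, $F_s$ is nonincreasing in $s$. For every initial law,

$$\sum_{j=0}^{cL-1}\mathbb EF_r(X_{jT})\le\sum_{j=0}^{cL-1}\mathbb EF_{r-jT}(X_{jT})=\mathbb EK_T(X_r)-\mathbb EK_{r+T}(X_0)\le L.$$

Apply this at $T$ consecutive starting times. It follows that the average of $\mathbb EF_r(X_j)$ over any $r$ consecutive values of $j$ is at most $1/c$.

Let $\mathcal S=\{x:F_r(x)\le\eta^2\}$ be the set of *stable* points. For $c\ge2/\eta^2$, Markov's inequality gives

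$$\frac1J\sum_{j=n_0+1}^{n_0+J}P^j(x,\mathcal S)\ge\frac12\quad\text{for all }x. \tag{15}$$

*Step 3: stable points form at most $k(\alpha)$ cells.* For $z\in\mathcal S$ define

$$\mathcal B(z)=\{v:\|P^r(v,\cdot)-P^{r+T}(z,\cdot)\|\le2\eta\}.$$

By (14), $z\in\mathcal B(z)$. Under $\Pr_z$, the sequence

$$\|P^{r+T-j}(X_j,\cdot)-P^{r+T}(z,\cdot)\|,\qquad 0\le j\le T,$$

is the norm of a measure-valued martingale, and so is a submartingale. By Pinsker's inequality, its last term has second moment at most $\eta^2/2$. Doob's inequality and (14) show that, with probability at least $1/2$, all of $X_0,\ldots,X_T$ belong to $\mathcal B(z)$.

Let $P_z=1_{\mathcal B(z)}P\,1_{\mathcal B(z)}$. This is a positive semidefinite compact operator on $L^2(\pi)$. Using (1) at time $n_0$, we get $1/2\le e^L\|P_z\|_{2\to2}^{\,T-n_0}$. Hence $\|P_z\|_{2\to2}\ge1-\alpha/4$. So there is a function $f_z$, supported in $\mathcal B(z)$, with $\|f_z\|_2=1$ and $\mathcal E(f_z)\le\alpha/4$, where

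$$\mathcal E(f)=\langle f,(I-P)f\rangle=\frac12\iint(f(x)-f(y))^2\,\pi(dx)P(x,dy).$$

Suppose that $\mathcal B(z_1),\ldots,\mathcal B(z_N)$ are disjoint. For each pair $x,y$, at most two of the differences $f_{z_i}(x)-f_{z_i}(y)$ are nonzero. Therefore

$$\mathcal E\Big(\sum_ia_if_{z_i}\Big)\le2\sum_ia_i^2\,\mathcal E(f_{z_i})\le\frac\alpha2\sum_ia_i^2.$$

The functions $f_{z_i}$ are orthonormal, so the min–max principle gives $N\le k(\alpha)$. This is the argument for the easy direction of the higher-order Cheeger inequality (see Lee et al., 2014).

Choose a maximal disjoint family. For each $z\in\mathcal S$, the set $\mathcal B(z)$ meets some $\mathcal B(z_i)$, and then $\|P^r(z,\cdot)-P^{r+T}(z_i,\cdot)\|\le6\eta$. Assign $z$ to the first $i$ satisfying this inequality. We obtain a measurable partition $\mathcal C_1,\ldots,\mathcal C_N$ of $\mathcal S$ with

$$\|P^r(v,\cdot)-P^r(v',\cdot)\|\le12\eta\quad\text{for }v,v'\in\mathcal C_i. \tag{16}$$

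Remove the cells of zero stationary mass. By (1), this does not affect (15).

*Step 4: each cell gives a renewal measure.* We localize the classical passage from total variation to separation (see Aldous and Fill, 2002). Let $p_r(v,y)$ be a jointly measurable density of $P^r(v,\cdot)$, and let $\pi_i=\pi(\cdot|\mathcal C_i)$. Define

$$q_i(y)=\int p_r(v,y)\,\pi_i(dv),\qquad
\mathcal A_i=\Big\{y:\int|p_r(v,y)-q_i(y)|\,\pi_i(dv)\le\frac{q_i(y)}8\Big\},$$

and put $g_i=q_i1_{\mathcal A_i}$. By (16), $\int|p_r(v,\cdot)-q_i|\,d\pi\le24\eta$ for $v\in\mathcal C_i$. Hence $\int_{\mathcal A_i^c}q_i\,d\pi\le192\eta$, and

$$\int\min\{p_r(v,\cdot),g_i\}\,d\pi\ge1-204\eta\ge\frac12\quad\text{for }v\in\mathcal C_i. \tag{17}$$

In particular, $\pi(g_i)\ge1/2$.

For every $y$, the set $\{v:p_r(v,y)\ge g_i(y)/2\}$ has $\pi_i$-measure at least $3/4$. Any two such sets intersect in measure at least $1/2$. Consequently

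$$\int p_r(v,x)p_r(v,y)\,\pi(dv)\ge\frac18\sum_i\pi(\mathcal C_i)\,g_i(x)g_i(y).$$

By reversibility, for $\pi$-almost every $x$ the left side is a density of $P^{2r}(x,\cdot)$. Thus (2) holds with

$$\ell=2r,\qquad s_i=\tfrac18\,\pi(\mathcal C_i)\,\pi(g_i)\,g_i,$$

after setting all $s_i$ to zero on the exceptional null set. Let the pause be uniform on $\{n_0+1,\ldots,n_0+J\}$.

*Step 5: every round has a fixed chance of renewal.* Fix the starting point $x_0$ of a round, and let $\psi_j$ be the density of $P^j(x_0,\cdot)$. Put

$$\omega_j=\iint p_r(v,x)\,|\psi_j(x)-\psi_j(v)|\,\pi(dv)\pi(dx).$$

For almost every $x$,

$$\sum_is_i(x)\ge\frac1{16}\sum_i\int_{\mathcal C_i}\min\{p_r(v,x),g_i(x)\}\,\pi(dv).$$

Integrate against $\psi_j(x)\pi(dx)$, replace $\psi_j(x)$ by $\psi_j(v)$, and use (17). The probability of renewal after a pause of length $j$ is then at least

$$\frac1{16}\Big(\frac12P^j(x_0,\mathcal S)-\omega_j\Big). \tag{18}$$

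To bound $\omega_j$, let $\Gamma(dv,dy)=\pi(dv)P^{r/2}(v,dy)$. The relative entropy of the probability measure $\psi_j(v)\Gamma$ with respect to $\psi_{j+r/2}(y)\Gamma$ equals

$$\Delta_j=K_j(x_0)-K_{j+r/2}(x_0).$$

Pinsker's inequality gives $\int|\psi_j(v)-\psi_{j+r/2}(y)|\,d\Gamma\le\sqrt{2\Delta_j}$. Insert the midpoint of the $r$-step transition in the definition of $\omega_j$. The triangle inequality and the symmetry of $\Gamma$ give $\omega_j\le2\sqrt{2\Delta_j}$.

The sum of $\Delta_j$ over the possible pauses telescopes and is at most $rL/2$. So the average of $\omega_j$ is at most $2\sqrt{rL/J}=1/8$. By (15) and (18), a round ends in a renewal with probability at least $1/128$, whatever its starting point. Hence

$$\sup_x\mathbb E_x\zeta_0\le128(n_0+J+2r)\le C_0L^3/\alpha.\qquad ■$$

*Proof of Theorem 1.* Take the scheme of Lemma 4. Part (a) is Theorem 3 with $\mu=P^{n_0}(x,\cdot)$ and $B=e^{L/2}$. Part (b) is Theorem 2, and part (c) follows from (8). ■

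The next lemma gives the converse bound on the number of states.

**LEMMA 5.** *Let $P$ be positive reversible and satisfy (1). Let $W$ be a Markov kernel of rank at most $N$ that preserves $\pi$. If $t\ge2$ and $\sup_x\|P^t(x,\cdot)-W(x,\cdot)\|\le1/100$, then $N\ge k(1/t)$.*

*Proof.* The operator $P^t-W$ has norm at most $1/50$ on $L^\infty(\pi)$ and at most $2$ on $L^1(\pi)$. By interpolation, its norm on $L^2(\pi)$ is at most $1/5$.

If $N<k(1/t)$, the span of the eigenfunctions with eigenvalues above $1-1/t$ contains some $f\ne0$ with $Wf=0$. Then $\|(P^t-W)f\|_2\ge(1-1/t)^t\|f\|_2\ge\|f\|_2/4$, a contradiction. ■

Consider $\pi$-preserving models made of an entry kernel, a finite Markov chain and an exit kernel, as in Theorem 1(a). Let $N(t)$ be the least number of states of such a model with error at most $1/100$, from every start and at all times from $t$ onwards. Theorem 1 and Lemma 5 give an absolute constant $C_2$ such that

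$$k(1/t)\ \le\ N(t)\ \le\ k(C_2L^5/t)\qquad\text{for }t\ge C_2L^5(n_0+1). \tag{19}$$

## 4. Examples of application

**A mixture target.** Let $\pi$ be a mixture of $k$ product measures on $\{0,1\}^d$, with all coordinate probabilities in $[\beta,1-\beta]$ for a fixed $\beta>0$. The weights, the overlaps and $k$ are arbitrary. Let $P$ be the random-scan Gibbs sampler. It is positive reversible, and (1) holds with $n_0=0$ and $L=\lceil d\log(1/\beta)\rceil$.

We have $k(1/d)\le k$, by an observation of Koehler et al. (2024). Indeed, suppose that $f$ has mean zero under every component. Apply the Efron–Stein inequality in each component, and note that forgetting the component can only increase expected conditional variances. This gives $\|f\|_2^2\le d\,\mathcal E(f)$ on a subspace of codimension at most $k$.

Theorem 1 therefore gives a reduced chain with at most $k$ states and $H=O(d^4)$. It determines $n_{\rm stat}$ through (12), even when this number is exponential in $d$. It reproduces the law of the sampler from every configuration at all times $t\gg d^6$. The implied constants depend only on $\beta$.

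**The time shift is necessary.** Consider the birth-and-death chain on $\{0,\ldots,M^2\}$ that moves up with probability $1/3$, moves down with probability $1/6$, and otherwise stays. Take the multiples of $M$ as atoms, so that $H\asymp M$, and start from zero.

The law $\pi$ is concentrated near the top. As $M\to\infty$, the distance $d(t)$ falls from one to zero at time $t\sim6M^2$, in a window of order $M$.

The reduced chain moves up with probability $(1+o(1))/(6M)$ and down with exponentially small probability. Its passage to the top is asymptotically a sum of $M$ geometric variables with means about $6M$. Hence $e(t)$ falls in a window of order $M^{3/2}\asymp\sqrt{Ht}$. The order $\sqrt{Ht}$ in Theorem 2 therefore cannot be lowered.

**Reversibility is necessary.** On a cycle of length $M^2$, let the chain stay or advance by one, each with probability $1/2$. Again take the multiples of $M$ as atoms, so that $H=2M$ is a waiting bound. Formula (4) gives a chain on a cycle of length $M$ that advances with probability $1/(2M)$. It mixes in time of order $M^3$, whereas the initial chain needs order $M^4$. Thus Theorem 2 fails without reversibility.

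## 5. Concluding remarks

For positive reversible chains satisfying (1), the relation between special sets and modes is now explicit. One renewal measure per slow eigenvalue suffices. The measures are allocated by grouping points with nearly equal distant futures. The resulting secondary chain, with its mean excursion lengths, answers both diagnostic questions up to the errors in Theorem 1. By (19), the number of states is optimal up to a factor $O(L^5)$ in the time scale.

There are three limitations. First, the construction uses multi-step densities, and estimating very small entries of $Q$ by simulation may be expensive. Second, condition (1) excludes Metropolis chains with rejections on continuous spaces, although Theorems 2 and 3 do not need it once a scheme with a waiting bound is given. Third, we have not optimized the constants or the powers of $L$.

Some dependence on $L$ is unavoidable. A lazy walk on a bounded-degree expander has $k(\alpha)=1$ for a constant $\alpha$, but needs order $L$ steps to forget its starting point. The best power of $L$ in (19) remains open, as does the right counterpart of Theorem 1 for non-reversible samplers.
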